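\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tdy}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hp}{\widehat p}
\newcommand{\hH}{\widehat H}

\title{Measuring the roughness of an inhomogeneous signal:\\
uniqueness, sharp error bounds and limit laws}
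\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cont and Das proved that the normalized power variation estimator of roughness is consistent for H\"older paths, sampled on balanced grids, whose critical variation is locally comparable to Lebesgue measure. We replace their theorem by a finite-sample result that needs none of these hypotheses. Outside one trivial case, the estimating equation has at most one root, and an explicit test decides whether the root exists. The error is bounded above and below by two explicit expressions, both of which are attained. We deduce a criterion for consistency, which is also necessary when the fine increments are not too concentrated. Under the hypotheses of Cont and Das we identify the leading term of the error. The results cover multifractal paths: for fractional Brownian motion under an arbitrary independent, continuous and strictly increasing time change, we prove a risk bound whose constant depends only on the Hurst exponent. For fractional Brownian motion itself we find the exact rate and the limit law, which is Gaussian for $H\le3/4$ and a shifted Rosenblatt law for $H>3/4$.
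\end{abstract}
\noindent\textbf{MSC2020:} Primary 62G05, 60G17; Secondary 62G20, 60G22, 60F05, 28A80.
{\small\tableofcontents}

\section{Estimating roughness from two sampling scales}

The activity of a rough signal is often spread very unevenly in time. In a multifractal model it lives on a set of Lebesgue measure zero, and the H\"older exponent changes from point to point \cite{Jaffard,MFC}. Such a signal can still have a well-defined variation index, the order at which power sums of its increments pass from diverging to vanishing. This index governs pathwise change of variable formulas \cite{CP19}, and one would like to estimate it without assuming homogeneity in time.

\paragraph{The normalized variation estimator.}
Cont and Das \cite{CD24} proposed to group the cells $J$ of a fine partition of $[0,T]$ into blocks $I$ and to solve
\begin{equation}\label{eq:root}
 W(q):=\sum_I|I|\,\frac{|\Delta_Ix|^q}{\sum_{J\subseteq I}|\Delta_Jx|^q}=T .
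\end{equation}
A root $\hp$ estimates the variation index $p_0$, and $\hH=1/\hp$ estimates the roughness $H=1/p_0$. The function $W$ need not be increasing. Accordingly, both the theory \cite{CD26} and empirical work \cite{Pontiggia} allow for several roots.

\paragraph{Pathwise consistency.}
The closest earlier result, and the strongest we know for this estimator, is \cite[Theorem~3.3]{CD26}. It assumes balanced partitions, H\"older regularity of every order below $H$, two-sided bounds on the coarse critical sums, fine critical sums comparable to $|I|$ on every block, and polynomial separation of the two meshes. It concludes that all roots in a fixed compact interval approach $p_0$ at a logarithmic rate. The same paper treats paths with a strictly increasing $p_0$-th variation, but then the coarse grid is fixed or the fine level depends on the unknown path. For fractional Brownian motion (fBM), with $N$ cells and $\sqrt N$ blocks, it gives the almost sure bound $O(N^{-\kappa/2}/\sqrt{\log N})$, where $\kappa=\min(H,1-H)$. Multifractal paths are named there as a limitation, and sharp rates and asymptotic normality for fBM are left open.

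\paragraph{Other approaches.}
Han and Schied \cite{HS} estimate the index from dyadic quadratic variations, under a condition that links power sums of different orders. For specific multifractal models, the asymptotics of power variations and of their ratios across scales are studied in \cite{Duvernet,LS}. These works use global sums of a fixed order. In \eqref{eq:root} each block is normalized separately, and this is what allows a result for general time changes.

\subsection{Contributions}
We first show that $(W(q)/T)^{1/q}$ is monotone even though $W$ is not. This settles existence and uniqueness of the root for every sample (Proposition~\ref{prop:unique}).

Our main result is Theorem~\ref{thm:main}. Let $\Gamma$ be the time average, over the blocks, of the share of the largest term in $\sum_{J\subseteq I}|\Delta_Jx|^{p_0}$. For every path and every pair of nested grids for which the right-hand side is defined,
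\begin{equation}\label{eq:intro}
 |\hH-H|\le H\,\frac{|\log(W(p_0)/T)|}{\log(1/\Gamma)} .
\end{equation}
A lower bound of the same form holds, and both bounds are attained. This improves \cite[Theorem~3.3]{CD26} in two ways.
\begin{itemize}
\item \emph{Weaker hypotheses.} Consistency holds as soon as the ratio in \eqref{eq:intro} tends to zero. This requires no balance, no H\"older regularity and no comparison with Lebesgue measure. If $\Gamma$ decays like a power of the number of cells per block, the condition is also necessary.
\item \emph{Stronger conclusions.} The root is unique in $(0,\infty)$. Under the hypotheses of \cite{CD26}, the upper bound on the error becomes an asymptotic equality (Corollary~\ref{cor:CD}).
\end{itemize}
We then prove consistency, under explicit sampling rules, for multifractal Schauder series (Theorem~\ref{thm:schauder}) and for fBM in multifractal time (Theorem~\ref{thm:clock}). The latter rests on a moment bound for self-normalized increments of fBM that is uniform over all partitions. Finally, Theorem~\ref{thm:clt} gives the exact rate and the limit law for fBM, for every $H\in(0,1)$.

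\subsection{Outline}
Notation is fixed in Section~\ref{sec:def}. Section~\ref{sec:main} contains the deterministic results. Section~\ref{sec:schauder} applies them to Schauder series and gives a counterexample. Sections~\ref{sec:clock} and~\ref{sec:clt} treat fBM with and without a time change, and Section~\ref{sec:disc} discusses the limits of the method.

\section{Variation index and normalized power variation}\label{sec:def}
\subsection{Partitions and power sums}
We follow the notation of \cite{CD26}. Let $x\in C([0,T])$, and let $\pi=(\pi^n)$ be nested finite partitions of $[0,T]$ with mesh $|\pi^n|\to0$. The sequence is \emph{balanced} if the ratio of the longest to the shortest cell of $\pi^n$ is bounded. The dyadic partitions of $[0,1]$ are denoted by $\Tdy^n$. We write $C^{H-}$ for the paths that are H\"older continuous of every order below $H$. For $I=[u,v]$ put $\Delta_Ix=x(v)-x(u)$, and set
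\[
 S_n(q)=\sum_{I\in\pi^n}|\Delta_Ix|^q,\qquad
 M_n=\max_{I\in\pi^n}|\Delta_Ix|,\qquad
 p^\pi(x)=\inf\{q\ge1:S_n(q)\to0\}.
\]
We have $M_n\to0$ and $S_n(r)\le M_n^{r-q}S_n(q)$ for $q<r$. Hence $\limsup_nS_n(p)>0$ implies $p^\pi(x)\ge p$, and $\limsup_nS_n(p)<\infty$ implies $p^\pi(x)\le p$. Also, $x\in C^{H-}$ implies $p^\pi(x)\le1/H$.

\subsection{The statistic and the concentration of increments}
Fix levels $K<L$. The letter $I$ denotes a cell of $\pi^K$, called a block, and $J$ denotes a cell of $\pi^L$. Let $m_I$ be the number of fine cells in $I$, and let $m=\max_Im_I$. For $q>0$ put
\[
 \lambda_I=\frac{|I|}T,\qquad
 D_I(q)=\sum_{J\subseteq I}|\Delta_Jx|^q,\qquad
 f_I(q)=\frac{|\Delta_Ix|^q}{D_I(q)},\qquad
 g_I(q)=\frac{\max_{J\subseteq I}|\Delta_Jx|^q}{D_I(q)},
\]
and define
\[
 w(q)=\frac{W(q)}T=\sum_I\lambda_If_I(q),\qquad
 \Gamma(q)=\sum_I\lambda_Ig_I(q),\qquad
 \Xi(q)=\max_Im_If_I(q).
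\]
The ratio $g_I$ of a maximum to a sum is the usual measure of negligibility for self-normalized sums; see \cite{OBrien}. Note that $1/m\le\Gamma(q)\le1$. For $q\ge1$, H\"older's inequality gives $\Xi(q)\le m^q$.

\begin{definition}
The sample is \emph{admissible} if every block contains a nonzero fine increment and some block contains at least two. Equivalently, all $D_I(q)$ are positive and $\Gamma(q)<1$.
\end{definition}
If the first requirement fails, $W$ is undefined. If only the second fails, $W(q)=T$ for all $q$. So admissibility excludes only samples for which \eqref{eq:root} is meaningless.

\section{Pathwise analysis of the estimating equation}\label{sec:main}
\subsection{Existence and uniqueness of the root}
\begin{proposition}\label{prop:unique}
For an admissible sample, let
\[
 R=\max_I\frac{|\Delta_Ix|}{\max_{J\subseteq I}|\Delta_Jx|}.
\]
If $R\le1$, then $w(q)<1$ for all $q>0$. If $R>1$, then \eqref{eq:root} has exactly one root $\hp$ in $(0,\infty)$. Moreover $\hp\ge1$, $w<1$ on $(0,\hp)$, and $w>1$ on $(\hp,\infty)$.
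\end{proposition}
\begin{proof}
If $R=0$ then $w\equiv0$, so let $R>0$. Put $h_q(I)=|\Delta_Ix|/D_I(q)^{1/q}$ and $\Phi(q)=w(q)^{1/q}$. Norms with respect to the probability $\lambda$ increase with the exponent, while the $\ell^q$ norm of a vector decreases. Therefore, for $0<q<r$,
\[
 \Phi(q)=\|h_q\|_{L^q(\lambda)}\le\|h_q\|_{L^r(\lambda)}\le\|h_r\|_{L^r(\lambda)}=\Phi(r).
\]
Equality in the first step forces $h_q$ to be constant, hence positive. Equality in the second step then forces $D_I(q)^{1/q}=D_I(r)^{1/r}$ for all $I$. This means that each block has a single nonzero increment, which is excluded. So $\Phi$ is continuous and strictly increasing. The triangle inequality gives $\Phi(1)\le1$. Finally $\Phi(q)\to R$ as $q\to\infty$, since $\Phi(q)$ lies between $(\min_I\lambda_I)^{1/q}\max_Ih_q(I)$ and $\max_Ih_q(I)$.
\end{proof}
Thus a root exists exactly when some coarse increment exceeds, in absolute value, every fine increment in its block. We write $\hH=1/\hp\in[0,1]$, with $\hp=\infty$ and $\hH=0$ when there is no root.

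\subsection{Two-sided error bounds and consistency}
The proof of \cite[Theorem~3.3]{CD26} compares power sums of different orders through the largest fine increment of the whole sample. We make this comparison inside each block, and then average with weights adapted to the path.

\begin{lemma}\label{lem:compare}
Let the sample be admissible, let $p>0$, and suppose that $w(p)>0$. For $s\ge1$,
\begin{equation}\label{eq:compare}
 w(p)^s\,\Gamma(p)^{1-s}\ \le\ w(sp)\ \le\ w(p)\,\Xi(p)^{s-1}.
\end{equation}
For $0<s\le1$ both inequalities are reversed.
\end{lemma}
\begin{proof}
We omit the argument $p$. On a block $I$, the numbers $y_J=|\Delta_Jx|^p/D_I$ sum to one and have maximum $g_I$. Moreover $f_I(sp)=f_I^s/\sum_Jy_J^s$. For $s\ge1$ we have $m_I^{1-s}\le\sum_Jy_J^s\le g_I^{s-1}$, so
\begin{equation}\label{eq:block}
 g_I\,(f_I/g_I)^s\le f_I(sp)\le f_I^s\,m_I^{s-1}\le f_I\,\Xi^{s-1}.
\end{equation}
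Multiplying by $\lambda_I$ and summing gives the upper bound. For the lower bound, apply Jensen's inequality with the probability weights $\lambda_Ig_I/\Gamma$:
\[
 w(sp)\ge\Gamma\sum_I\frac{\lambda_Ig_I}{\Gamma}\Big(\frac{f_I}{g_I}\Big)^s
 \ge\Gamma\Big(\frac{w(p)}\Gamma\Big)^s .
\]
For $s\le1$ we have $g_I^{s-1}\le\sum_Jy_J^s\le m_I^{1-s}$. Each inequality in \eqref{eq:block} is then reversed, and so is Jensen's inequality.
\end{proof}

Now let $L=L(K)>K$, and indicate the dependence on $K$ by a subscript.

\begin{theorem}[Sharp error bounds and consistency]\label{thm:main}
Let $p_0\ge1$ and $H=1/p_0$. Suppose that the samples are admissible and that $w_K(p_0)>0$. Put
\[
 \ell_K=\log\frac{W_K(p_0)}T,\qquad G_K=\log\frac1{\Gamma_K(p_0)},\qquad F_K=\log\Xi_K(p_0).
\]
\begin{enumerate}
\item For every $K$, the error $\hH_K-H$ has the sign of $\ell_K$, and
\begin{equation}\label{eq:upper}
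 |\hH_K-H|\le H\,\frac{|\ell_K|}{G_K}.
\end{equation}
In particular the root exists if $|\ell_K|<G_K$. Whenever it exists, $F_K>0$ and
\begin{equation}\label{eq:lower}
 |\hH_K-H|\ge\hH_K\,\frac{|\ell_K|}{F_K},\qquad
 |\hp_K-p_0|\ge\frac{|\ell_K|}{\log m_K}.
\end{equation}
\item If $\ell_K/G_K\to0$, then $\hp_K\to p_0$. If also $G_K\to\infty$, then for $0<\varepsilon<p_0$,
\begin{equation}\label{eq:separation}
 \sup_{0<q\le p_0-\varepsilon}W_K(q)\to0,\qquad
 \inf_{q\ge p_0+\varepsilon}W_K(q)\to\infty .
\end{equation}
\item Suppose that $\Gamma_K(p_0)\le m_K^{-c}$ for some $c>0$ and all large $K$. Then
\[
 \hp_K\to p_0\quad\Longleftrightarrow\quad \ell_K/\log m_K\to0 .
\]
In that case $|\hp_K-p_0|$ lies between two constant multiples of $|\ell_K|/\log m_K$ for large $K$.
\item If $\ell_K/G_K\to0$ and $\limsup_KF_K/G_K\le1$, then $\hH_K-H=(1+o(1))\,H\ell_K/G_K$.
\end{enumerate}
\end{theorem}
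\begin{proof}
(1) We drop the index $K$. Proposition~\ref{prop:unique} gives the statement on signs. If the root exists, then $\Xi(p_0)\ge R^{p_0}>1$, so $F>0$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:logs}
 s\ell+(s-1)G\le\log w(sp_0)\le\ell+(s-1)F\qquad(s\ge1),
\end{equation}
with both inequalities reversed for $s\le1$. If $\ell=0$ then $\hp=p_0$, and all the bounds hold.

Let $\ell>0$. Then $s=\hp/p_0<1$ and $\log w(sp_0)=0$. The reversed inequalities read
\[
 (1/s-1)G\le\ell\le(1-s)F .
\]
Since $1/s-1=(\hH-H)/H$ and $1-s=(\hH-H)/\hH$, these are \eqref{eq:upper} and the first bound in \eqref{eq:lower}.

Let $\ell<0$, so that $p_0<\hp\le\infty$. For $1<s<\hp/p_0$ we have $\log w(sp_0)<0$, and \eqref{eq:logs} gives $(1-1/s)G\le|\ell|$. Letting $s\uparrow\hp/p_0$ proves \eqref{eq:upper}, also when $\hp=\infty$. If $\hp<\infty$, the second inequality of \eqref{eq:logs} at $s=\hp/p_0$ gives $|\ell|\le(s-1)F$.

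In both cases $|\ell|\le|\hp/p_0-1|\,F$. The second bound in \eqref{eq:lower} follows from $F\le p_0\log m$.

(2) The first assertion follows from \eqref{eq:upper}. Put $\eta=\varepsilon/p_0$. For $s\le1-\eta$ we have $\log w(sp_0)\le|\ell|-\eta G$, which tends to $-\infty$. For $s\ge1+\eta$ and large $K$ we have $\log w(sp_0)\ge(1+\eta)(G-|\ell|)-G$, which tends to $+\infty$.

(3) Here $G_K\ge c\log m_K$. Combine \eqref{eq:upper} with the second bound in \eqref{eq:lower}.

(4) By (2), $\hH_K\to H$. Combine \eqref{eq:upper}, the first bound in \eqref{eq:lower}, and the statement on signs.
\end{proof}

\begin{remark}[Both bounds are attained]
Suppose that each block has $m$ fine increments, all of absolute value $\sigma>0$, and that each coarse increment has absolute value $b\sigma$ with $b>1$. Then $w(q)=b^q/m$, $\Gamma=1/m$, $\Xi(q)=b^q$ and $\hH=\log b/\log m$. Both \eqref{eq:upper} and the first bound in \eqref{eq:lower} are equalities, for every $p_0$.
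\end{remark}

\begin{remark}[Approximate roots]
If $|\log w_K(q)|\le\eta$, then the first inequality in \eqref{eq:logs} and its reverse give $|1/q-H|\le(H|\ell_K|+\eta/q)/G_K$.
\end{remark}

\subsection{Consequences under local bounds}
Write $\delta_K=|\pi^{L(K)}|$ and let $p_0=1/H>1$. The hypotheses of \cite[Theorem~3.3]{CD26} are the following, with positive constants and for large $K$:
\begin{itemize}
\item[(A1)] $\pi$ is balanced;
\item[(A2)] $x\in C^{H-}$;
\item[(A3)] $c_0\le S_K(p_0)\le C_0$;
\item[(A4)] $c_1|I|\le D_I(p_0)\le C_1|I|$ for every block $I$;
\item[(A5)] $\delta_K\le C|\pi^K|^a$ for some $a>1$.
\end{itemize}

\begin{corollary}\label{cor:CD}
\leavevmode
\begin{enumerate}
\item Assume only (A3), (A4) and
\[
 Q_K:=\sum_I\max_{J\subseteq I}|\Delta_Jx|^{p_0}\longrightarrow0 .
\]
Then $p^\pi(x)=p_0$ and \eqref{eq:separation} holds. For large $K$ there is exactly one root, and $|\hp_K-p_0|\le C/\log(1/Q_K)$.
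\item Assume (A1), (A2), (A5) and the one-sided bound $\min_ID_I(p_0)/|I|\ge\delta_K^{o(1)}$. Then $p^\pi(x)=p_0$, and $\hp_K\to p_0$ if and only if $S_K(p_0)=\delta_K^{o(1)}$. In that case
\begin{equation}\label{eq:expansion}
 \hH_K-H=(1+o(1))\,H\,\frac{\log(W_K(p_0)/T)}{\log(|\pi^K|/\delta_K)} .
\end{equation}
\end{enumerate}
Under (A1)--(A5) both parts apply, and \eqref{eq:expansion} holds.
\end{corollary}
\begin{proof}
(1) The index is identified by (A3). By (A3) and (A4),
\[
 \frac{c_0}{C_1T}\le w_K(p_0)\le\frac{C_0}{c_1T},\qquad \Gamma_K(p_0)\le\frac{Q_K}{c_1T}.
\]
So the samples are eventually admissible, $\ell_K$ is bounded, and $G_K\ge\log(1/Q_K)-O(1)$. Apply parts (1) and (2) of Theorem~\ref{thm:main}.

(2) By (A1), all $m_I$ are comparable to $|\pi^K|/\delta_K$. By (A5), $\log m_K$ is then comparable to $\log(1/\delta_K)$. By (A1) and (A2), uniformly in $I$ and $J$,
\[
 |\Delta_Jx|^{p_0}\le\delta_K^{1-o(1)},\qquad |\Delta_Ix|^{p_0}\le|I|\,\delta_K^{-o(1)} .
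\]
Together with the assumed lower bound, this gives $D_I(p_0)=|I|\delta_K^{o(1)}$ uniformly in $I$. Hence
\[
 \Gamma_K(p_0)=m_K^{-1+o(1)},\qquad \Xi_K(p_0)\le m_K^{1+o(1)},\qquad w_K(p_0)=S_K(p_0)\,\delta_K^{o(1)} .
\]
If $S_K(p_0)=0$ infinitely often, both sides of the claimed equivalence fail. Otherwise apply parts (3) and (4) of Theorem~\ref{thm:main}. For the index, (A2) gives $p^\pi(x)\le p_0$, while for $q<p_0$,
\[
 S_{L(K)}(q)\ge M_{L(K)}^{q-p_0}S_{L(K)}(p_0)\ge\delta_K^{q/p_0-1+o(1)}\to\infty .
\]

Finally, if (A1) and (A5) hold and $x\in C^\beta$, then
\begin{equation}\label{eq:Q}
 Q_K\le N_KM_{L(K)}^{p_0}\le C|\pi^K|^{a\beta p_0-1},
\end{equation}
where $N_K$ is the number of blocks. Under (A2) we may take $\beta>H/a$, so $Q_K\to0$. The remaining conditions of part (2) follow from (A3) and (A4).
\end{proof}
The middle term of \eqref{eq:Q} is $\Lambda_K^{p_0}$ in the notation of \cite{CD26}. So part (1) contains both error bounds of \cite[Theorem~3.3]{CD26}.

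\section{Schauder expansions with inhomogeneous coefficients}\label{sec:schauder}
For a dyadic interval $P\subseteq[0,1]$, let $e_P$ be the symmetric tent of height one supported on $P$. Consider uniformly convergent series $x=\sum_Pc_Pe_P$, sampled along $\Tdy$. If $J$ has level $n$ and $J_r$ is its ancestor at level $n-r$, then
\begin{equation}\label{eq:tent}
 |\Delta_Jx|\le2\sum_{r=1}^n2^{-r}|c_{J_r}|,\qquad
 \max_{J\text{ a half of }P}|\Delta_Jx|\ge|c_P| .
\end{equation}
The first bound holds because only the tents of strict ancestors contribute to $\Delta_Jx$. The second holds because the increments over the two halves of $P$ differ by $2c_P$.

\subsection{Consistency for multifractal series}
A \emph{clock} is a continuous, strictly increasing function $\theta$ with $\theta(0)=0$. The case $\theta(t)=t$ of the next theorem is due to \cite{CD26}.

\begin{theorem}\label{thm:schauder}
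Let $H\in(0,1)$ and $2^{-1/H}<v\le1/2$. Let $\theta$ be a clock such that $\Delta_J\theta\ge v\Delta_P\theta$ whenever $J$ is a half of a dyadic interval $P$. Suppose that
\[
 0<a_-\le|c_P|/(\Delta_P\theta)^H\le a_+<\infty\qquad\text{for all }P.
\]
Then $p^{\Tdy}(x)=1/H$, and $|\hH-H|\le C/(L-K)$ whenever $K\ge1$ and $L-K$ is large enough.
\end{theorem}
\begin{proof}
Put $p_0=1/H$. Each half of $P$ receives at most $(1-v)\Delta_P\theta$, so the series converges uniformly. Since $\Delta_{J_r}\theta\le v^{-r}\Delta_J\theta$ and $2v^H>1$, the first bound in \eqref{eq:tent} gives $|\Delta_Jx|^{p_0}\le C\Delta_J\theta$ for every dyadic $J$. Summing the second bound over the intervals of level $L-1$ in a block $I$, we obtain
\[
 a_-^{p_0}\Delta_I\theta\le D_I(p_0)\le C\Delta_I\theta .
\]
The case $I=[0,1]$ identifies the index. Next, $f_I(p_0)\le C$ for every block, and $f_I(p_0)\ge c>0$ for at least one of any two sibling blocks. So $|\log w(p_0)|\le C$. Finally $\Gamma(p_0)\le C(1-v)^{L-K}$. Apply \eqref{eq:upper}.
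\end{proof}
For example, let $\theta$ be the binomial clock that gives the fractions $v<1/2$ and $1-v$ to the two halves of each dyadic interval. Then $D_I(p_0)/|I|$ ranges from order $(2v)^K$ to order $(2-2v)^K$, and some coefficient at level $K$ has order $(1-v)^{KH}$. Both (A2) and (A4) fail.

\subsection{Absence of a root under local bounds}
The condition $Q_K\to0$ cannot be dropped from Corollary~\ref{cor:CD}(1). By \eqref{eq:Q}, any H\"older exponent above $H/a$ can replace (A2), as is implicit in the proof in \cite{CD26}. The next example shows that this threshold is exact for $H=1/2$ and $a=2$.

\begin{example}\label{ex:noroot}
There is $x\in C^{1/4}$ that satisfies (A1) and (A3)--(A5) with $p_0=2$, $\pi=\Tdy$ and $L=2K$, but for which \eqref{eq:root} has no root for infinitely many $K$.
\end{example}
\begin{proof}
Let $y=\sum_P|P|^{1/2}e_P$. By \eqref{eq:tent}, $|\Delta_Jy|\le5|J|^{1/2}$ for dyadic $J$. Put $K_j=4^j$ for $j\ge1$. Choose one interval of level $2K_j-1$ inside each interval of level $K_j$, and let $z_j$ be the sum of the tents of height $7\cdot2^{-K_j/2}$ on the chosen intervals. Set $x=y+\sum_jz_j$. Its coefficients satisfy $|P|^{1/2}\le c_P\le8|P|^{1/4}$. So $x\in C^{1/4}$ by \cite{Ciesielski}, and \eqref{eq:tent} gives the lower bounds in (A3) and (A4).

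The function $z_j$ vanishes on $\Tdy^n$ for $n<2K_j$. For $n\ge2K_j$, each of its $2^{K_j}$ tents has quadratic sum $98\cdot2^{K_j-n}$ along $\Tdy^n$. The increments of $z_j$ along $\Tdy^n$ therefore have $\ell^2$ norm at most $10\cdot2^{-(n-2K_j)/2}$. A block of level $K\ge K_j$ overlaps at most one tent of $z_j$, so the increments of $z_j$ at level $2K$ in that block have $\ell^2$ norm at most $10\cdot2^{-K/2}2^{-(K-K_j)/2}$. Summing over $j$ gives the upper bounds in (A3) and (A4).

Now take $K=K_j$. The $z_i$ with $i\ge j$ vanish on $\Tdy^K$, and $\sum_{i<j}z_i$ has Lipschitz constant at most $14\cdot2^{3K/8}$. For large $j$, every coarse increment is thus at most $6\cdot2^{-K/2}$ in absolute value. By \eqref{eq:tent}, every block has a fine increment of size at least $7\cdot2^{-K/2}$. So $f_I(q)\le(6/7)^q<1$ for all $I$ and all $q>0$.
\end{proof}

\section{Fractional Brownian motion in multifractal time}\label{sec:clock}
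Let $B$ be a standard fBM with Hurst exponent $H\in(0,1)$. From now on
\[
 p=1/H,\qquad \kappa=\min(H,1-H),\qquad \mu=\E|Z|^p\quad(Z\sim N(0,1)),
\]
and $f_I,g_I,w,\Gamma,\Xi$ are evaluated at $p$. Constants depend only on $H$ and on the moment orders involved. For a clock $\theta$, define
\[
 \gamma_I=\max_{J\subseteq I}\frac{\Delta_J\theta}{\Delta_I\theta},\qquad \gamma=\sum_I\lambda_I\gamma_I .
\]

\begin{theorem}[Risk bound for an arbitrary clock]\label{thm:clock}
Let $\theta$ be a deterministic clock and $X=B\circ\theta$. Then $p^\pi(X)=1/H$ almost surely. There is a constant $C_H$, depending only on $H$, such that for every pair of nested partitions with $\gamma<1$,
\begin{equation}\label{eq:risk}
 \E|\hH-H|\le C_H\,\frac{(|\pi^K|/T)^\kappa+\gamma^\kappa}{\log(1/\gamma)} .
\end{equation}
If $\theta$ is a random clock independent of $B$, the same statements hold conditionally on $\theta$. In particular, $\hH_K\to H$ in probability if $\gamma_K\to0$ in probability. The convergence is almost sure if the right-hand side of \eqref{eq:risk} is almost surely summable over large $K$.
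\end{theorem}

\begin{example}
Take dyadic partitions, and let $d=L(K)-K\to\infty$.
\begin{enumerate}
\item \emph{Conservative cascades.} Let each dyadic interval pass fractions $V$ and $1-V$ of its mass to its halves, with independent copies of a variable $V\in(0,1)$. Then $X$ is a multifractal model of the type introduced in \cite{MFC}. Put $\vartheta=\E[V^2+(1-V)^2]<1$. Since $\E\sum_{J\subseteq I}(\Delta_J\theta/\Delta_I\theta)^2=\vartheta^d$, we have $\E\gamma_K\le\vartheta^{d/2}$. For $L=\lceil aK\rceil$ with $a>1$, the Borel--Cantelli lemma shows that $\gamma_K$, and then $|\hH_K-H|$, decays geometrically in $K$ almost surely. The rate is thus polynomial in the sample size.
\item \emph{Statistically self-similar clocks.} Suppose that the law of $(\theta(u+t|I|)-\theta(u))/\Delta_I\theta$, $0\le t\le1$, is the same for all dyadic $I=[u,v]$. Then $\E\gamma_K=\E\max_{J\in\Tdy^d}\Delta_J\theta/\theta(1)\to0$ by continuity. The estimator is consistent with no moment assumption on $\theta$.
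\item \emph{Clocks with $\theta'>0$ almost everywhere.} If $0<\theta'(t)<\infty$, the block containing $t$ has $\gamma_I\le2^{-d}+o(1)$. So $\gamma_K\to0$ by dominated convergence. The derivative need not be bounded above or away from zero, and $\theta$ may have a singular part.
\end{enumerate}
\end{example}

\subsection{Two estimates that are uniform over partitions}
The images of the sampling grids under $\theta$ are arbitrary, so we need bounds that do not depend on the grid. We use Gebelein's inequality \cite{Gebelein} in the form it takes for even functions. Let $(\zeta,\zeta')$ be a centered Gaussian vector, and let $\varrho$ be the largest correlation between a linear functional of $\zeta$ and one of $\zeta'$. For even, square-integrable $\phi$ and $\psi$,
\begin{equation}\label{eq:gebelein}
 |\Cov(\phi(\zeta),\psi(\zeta'))|\le\varrho^2\sqrt{\Var\phi(\zeta)\,\Var\psi(\zeta')} .
\end{equation}
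Indeed, in canonical coordinates with correlations $\varrho_i\le\varrho$, the normalized Hermite polynomials with multi-indices $\alpha,\beta$ have inner product $\mathbf 1_{\alpha=\beta}\prod_i\varrho_i^{\alpha_i}$. A centered even function involves only $|\alpha|\ge2$.

\begin{lemma}\label{lem:var}
Let $U_1,\dots,U_k$ be non-overlapping intervals, let $Z_i=|U_i|^{-H}\Delta_{U_i}B$, and let $(v_i)$ be any probability vector. For each $r>0$,
\[
 \Var\Big(\sum_iv_i|Z_i|^r\Big)\le C\big(\max_iv_i\big)^{2\kappa}.
\]
\end{lemma}
\begin{proof}
Take two of the intervals, $U$ and $U'$, with lengths $a\le b$ and at distance $d$. Their increments have covariance $H(2H-1)\int_U\int_{U'}|t-s|^{2H-2}\,\dd s\,\dd t$. We claim that their correlation $\rho$ satisfies
\begin{equation}\label{eq:corr}
 |\rho|\le C\Big(\frac{ab}{(a+b+d)^2}\Big)^\kappa .
\end{equation}
If $d\ge b$, then $|\rho|\le(ab/d^2)^{1-H}\le(ab/d^2)^\kappa$, and $a+b+d\le3d$. If $d<b$, the covariance is at most its absolute value at $d=0$, namely
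\[
 \tfrac12\big|(a+b)^{2H}-a^{2H}-b^{2H}\big|\le C(ab^{2H-1}+a^{2H}).
\]
Then $|\rho|\le C(a/b)^\kappa$, and $a+b+d\le3b$. This proves \eqref{eq:corr}, which is symmetric in $a$ and $b$.

Fix $i$, put $a=|U_i|$ and $\rho_{ij}=\E Z_iZ_j$. Every point of $U_j$ lies within distance $|U_j|+\operatorname{dist}(U_i,U_j)$ of $U_i$. So \eqref{eq:corr} gives
\[
 \sum_j|\rho_{ij}|^{1/\kappa}\le1+C\int_0^\infty\frac{a\,\dd t}{(a+t)^2}\le C .
\]
By \eqref{eq:gebelein} and Jensen's inequality, using $2\kappa\le1$, the variance is at most
\[
 C\sum_{i,j}v_iv_j\rho_{ij}^2\le C\sum_iv_i\Big(\sum_jv_j|\rho_{ij}|^{1/\kappa}\Big)^{2\kappa}\le C\big(\max_jv_j\big)^{2\kappa}.\qedhere
\]
\end{proof}

When a few cells carry almost all the mass of a block, the negative moments of $D_I$ are not uniformly bounded. The ratio $f_I$ nevertheless has bounded moments of every order.

\begin{lemma}\label{lem:self}
For a finite partition $\tau$ of $[0,1]$, let $V_\tau=(\sum_{J\in\tau}|\Delta_JB|^p)^{1/p}$. For every $r\ge1$,
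\[
 \sup_\tau\E\big(|B_1|/V_\tau\big)^r<\infty .
\]
Moreover, $\E V_\tau^{-p}$ is bounded over uniform partitions with sufficiently many cells.
\end{lemma}
\begin{proof}
Fix an integer $k>\max(2r,p)$. If $\tau$ has at most $k$ cells, then $|B_1|\le kV_\tau$. Otherwise remove the $k$ longest cells. Let $h$ be the total length of the remaining cells, and let $Y$ be the sum of their increments. These cells form at most $k+1$ intervals, so
\begin{equation}\label{eq:split}
 |B_1|\le kV_\tau+|Y|,\qquad\|Y\|_{2r}\le Ch^H .
\end{equation}

We next find $k$ groups of cells, each of total length at least $h/(2k)$, and each lying to the left of the next. If all removed cells have length at least $h/(2k)$, take them as the groups. Otherwise every remaining cell is shorter than $h/(2k)$. In that case scan the remaining cells from left to right, and close a group as soon as its length reaches $h/(2k)$. Each group has length below $h/k$, so at least $k$ groups are completed.

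We now use one-sided local nondeterminism, an idea that goes back to Berman \cite{Berman}. Let $(\mathcal F_t)$ be the filtration of the white noise in the moving average representation of $B$ \cite{MVN}. Conditionally on $\mathcal F_t$, the increment over a cell $J\subset[t,\infty)$ is Gaussian with variance at least $c_H|J|^{2H}$. Given $\eta>0$, call $J$ \emph{small} if $|\Delta_JB|\le\eta|J|^H$. This event has conditional probability at most $C\eta$. Call a group \emph{bad} if its small cells make up at least half of its length. By Markov's inequality, a group is bad with probability at most $2C\eta$, conditionally on $\mathcal F_t$ at its left endpoint $t$. By successive conditioning, all $k$ groups are bad with probability at most $(2C\eta)^k$.

If some group is not bad, then $V_\tau^p\ge\eta^ph/(4k)$, because $Hp=1$. Thus
\[
 \Prob\big(V_\tau<\eta\,(h/4k)^H\big)\le(2C\eta)^k\qquad(\eta>0).
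\]
So $\|h^H/V_\tau\|_s\le C$ for each fixed $s<k$. Taking $s=2r$ and applying the Cauchy--Schwarz inequality in \eqref{eq:split} proves the first assertion. For a uniform partition with at least $2k$ cells we have $h\ge1/2$, and $s=p$ gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clock}}
For an interval $U\subseteq[0,T]$, let $Z_U=\Delta_UX/(\Delta_U\theta)^H$, a standard normal variable. Lemma~\ref{lem:var}, with weights $\Delta_U\theta/\theta(T)$, shows that $S_n(p)\to\mu\theta(T)$ in $L^2$. The convergence is almost sure along a subsequence, so $p^\pi(X)\ge p$. The reverse inequality follows from $B\in C^{H-}$, applied along the partitions $\theta(\pi^n)$.

Since $\gamma<1$ and all increments are almost surely nonzero, the sample is admissible and $w>0$. Put
\[
 \varepsilon=(|\pi^K|/T)^\kappa+\gamma^\kappa,\qquad
 v_J=\frac{\Delta_J\theta}{\Delta_I\theta}\quad(J\subseteq I),\qquad
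 A_I=\sum_{J\subseteq I}v_J|Z_J|^p .
\]
Then $f_I=|Z_I|^p/A_I$ and $\E A_I=\mu$. Lemma~\ref{lem:var} gives $\Var A_I\le C\gamma_I^{2\kappa}$. By Lemma~\ref{lem:self}, stationarity of increments and self-similarity, every moment of $f_I$ is bounded by a constant.

\smallskip\noindent\emph{Step 1: $\E|w-1|\le C\varepsilon$.} We have
\begin{equation}\label{eq:decomp}
 f_I=\frac{|Z_I|^p}\mu+Y_I,\qquad Y_I=f_I\,\frac{\mu-A_I}\mu .
\end{equation}
The Cauchy--Schwarz inequality gives $\E|Y_I|\le C\gamma_I^\kappa$, and $\sum_I\lambda_I\gamma_I^\kappa\le\gamma^\kappa$ by concavity. By Lemma~\ref{lem:var}, $\sum_I\lambda_I|Z_I|^p/\mu$ has mean one and standard deviation at most $C(|\pi^K|/T)^\kappa$.

\smallskip\noindent\emph{Step 2: $\E|\log w|\le C\varepsilon$.} By the Cauchy--Schwarz inequality,
\[
 w\ge\Big(\sum_I\lambda_I|Z_I|^{p/2}\Big)^2\Big/\sum_I\lambda_IA_I .
\]
The two sums have means $\E|Z|^{p/2}$ and $\mu$. Both have variance at most $C\varepsilon^2$: the first by Lemma~\ref{lem:var}, and the second because its variance is at most $\sum_I\lambda_I\Var A_I\le C\gamma^{2\kappa}$. With $c_*=(\E|Z|^{p/2})^2/(8\mu)<1$, Chebyshev's inequality gives $\Prob(w<c_*)\le C\varepsilon^2$. Since $\log^-=\max(-\log,0)$ is convex,
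\[
 \log^-w\le\sum_I\lambda_I\log^-f_I\le\sum_I\lambda_I\big(\log^-|Z_I|^p+A_I\big),
\]
and so $\|\log^-w\|_2\le C$. Therefore
\[
 \E|\log w|\le c_*^{-1}\E|w-1|+\|\log^-w\|_2\,\Prob(w<c_*)^{1/2}\le C\varepsilon .
\]

\smallskip\noindent\emph{Step 3: the concentration $\Gamma$.} Since $g_I=\max_Jv_J|Z_J|^p/A_I\le1$,
\[
 \E g_I\le\Prob(A_I<\mu/2)+\frac2\mu\Big(\sum_{J\subseteq I}v_J^4\,\E|Z|^{4p}\Big)^{1/4}
 \le C\big(\gamma_I^{2\kappa}+\gamma_I^{3/4}\big)\le C\gamma_I^{3\kappa/2}.
\]
By concavity,
\begin{equation}\label{eq:Gamma}
 \E\Gamma\le C\gamma^{3\kappa/2},\qquad\text{so}\qquad\Prob(\Gamma>\gamma^{\kappa/4})\le C\gamma^{5\kappa/4}.
\end{equation}

\smallskip\noindent\emph{Step 4.} Use \eqref{eq:upper} on the event $\{\Gamma\le\gamma^{\kappa/4}\}$, and $|\hH-H|\le1$ on its complement. This gives
\[
 \E|\hH-H|\le\frac{4H\,\E|\log w|}{\kappa\log(1/\gamma)}+C\gamma^{5\kappa/4}.
\]
As $\gamma^{\kappa/4}\log(1/\gamma)$ is bounded on $(0,1)$, we obtain \eqref{eq:risk}. For a random clock, condition on $\theta$. Convergence in probability follows by bounded convergence. In the summable case, $\sum_K|\hH_K-H|$ is almost surely finite over large $K$.\qed

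\section{Exact rate and limit law for fractional Brownian motion}\label{sec:clt}
Observe $B$ on $[0,1]$ along a uniform grid with $n$ blocks of $m$ cells each, and put $N=nm$. Let $(\zeta_i)_{i\in\mathbb Z}$ be fractional Gaussian noise with unit variance, and define
\[
 u_n=\begin{cases}\sqrt n,&H<3/4,\\ \sqrt{n/\log n},&H=3/4,\\ n^{2-2H},&H>3/4,\end{cases}
 \qquad
 \sigma_H^2=\begin{cases}\mu^{-2}\sum_{k\in\mathbb Z}\Cov(|\zeta_0|^p,|\zeta_k|^p),&H<3/4,\\ 1/4,&H=3/4,\\ (2H-1)/(8H-6),&H>3/4.\end{cases}
\]
The Hermite expansion of $|z|^p/\mu-1$ starts with $\frac p2(z^2-1)$, and $\E\zeta_0\zeta_k\sim H(2H-1)k^{2H-2}$ for $H\ne1/2$. The classical limit theorems for functions of Hermite rank two \cite{BM,DM,Taqqu} therefore give
\begin{equation}\label{eq:BM}
 u_n\Big(\frac1n\sum_{i=1}^n\frac{|\zeta_i|^p}\mu-1\Big)\Longrightarrow\xi_H .
\end{equation}
Here $\xi_H$ is centered with variance $\sigma_H^2>0$. It is Gaussian for $H\le3/4$. For $H>3/4$ it is a positive multiple of the Rosenblatt variable with self-similarity index $2H-1$. Finally put
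\[
 b_m=\E f_I-1,\qquad
 \beta_H=\frac12\int_0^1\big(t^{2H-1}+(1-t)^{2H-1}\big)^2\dd t\quad(H>1/2).
\]
By stationarity of increments and self-similarity, $b_m$ depends only on $m$ and $H$.

\begin{theorem}\label{thm:clt}
\leavevmode
\begin{enumerate}
\item We have $b_m=O(1/m)$ for $H<1/2$, $b_m=0$ for $H=1/2$, and $b_m\sim-\beta_Hm^{2H-2}$ for $H>1/2$.
\item If $n,m\to\infty$ with $\log n=O(\log m)$ and $u_nb_m\to b\in\mathbb R$, then
\[
 u_n\log m\,(\hH-H)\Longrightarrow H(\xi_H+b).
\]
\item For dyadic sampling with $L=2K$, so that $n=m=\sqrt N$,
\begin{align*}
 N^{1/4}\log N\,(\hH-H)&\Longrightarrow\mathcal N(0,4H^2\sigma_H^2),&&H<3/4,\\
 N^{1/4}\sqrt{\log N}\,(\hH-H)&\Longrightarrow\mathcal N(0,9/32),&&H=3/4,\\
 N^{1-H}\log N\,(\hH-H)&\Longrightarrow2H(\xi_H-\beta_H),&&H>3/4.
\end{align*}
Moreover $u_n(\hH-H)\to0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Section~\ref{sec:clock} with $\theta(t)=t$. For the first block we drop the index $I$, and we write $Z_*$ for its normalized coarse increment. Its normalized fine increments may be identified with $\zeta_1,\dots,\zeta_m$, so that $A=m^{-1}\sum_j|\zeta_j|^p$. Their covariance matrix $\Sigma$ satisfies $\|\Sigma\|_{\rm op}\le Cm^{(2H-1)_+}$, by the row-sum bound. Put $\chi_m=m^{(2H-1)_+-1}$.

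\smallskip\noindent\emph{Moments of $A$.} For a standard Gaussian vector $\mathbf g$ and a $C^1$ function $\phi$ of polynomial growth, the Maurey--Pisier inequality \cite[Theorem~2.2]{Pisier} gives $\|\phi(\mathbf g)-\E\phi(\mathbf g)\|_4\le C\|\,|\nabla\phi(\mathbf g)|\,\|_4$, with an absolute constant. Write $A=\phi(\mathbf g)$ with $\zeta=\Sigma^{1/2}\mathbf g$. Then $|\nabla\phi|^2\le p^2m^{-2}\|\Sigma\|_{\rm op}\sum_j|\zeta_j|^{2p-2}$, so
\begin{equation}\label{eq:A4}
 \|A-\mu\|_4^2\le C\chi_m\longrightarrow0 .
\end{equation}
By \eqref{eq:gebelein}, $\Var A\le Cm^{-1}\sum_{k<m}(1+k)^{4H-4}\le Cu_m^{-2}$. For $H>1/2$ this is $o(\chi_m)$. Interpolating between $L^2$ and $L^4$ then gives
\begin{equation}\label{eq:A3}
 \|A-\mu\|_3^2=o(m^{2H-2})\qquad(H>1/2).
\end{equation}

\smallskip\noindent\emph{Proof of (1).} Applying \eqref{eq:decomp} twice, we find
\begin{equation}\label{eq:bias}
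 \mu^2b_m=-\frac1m\sum_{j=1}^m\Cov(|Z_*|^p,|\zeta_j|^p)+\E\big[f\,(A-\mu)^2\big].
\end{equation}
The last term is at most $\|f\|_3\|A-\mu\|_3^2$. By Lemma~\ref{lem:self}, \eqref{eq:A4} and \eqref{eq:A3}, it is $O(1/m)$ for $H<1/2$ and $o(m^{2H-2})$ for $H>1/2$. With $\rho_j=\E Z_*\zeta_j$, the Hermite expansion gives
\[
 \mu^{-2}\Cov(|Z_*|^p,|\zeta_j|^p)=\tfrac12p^2\rho_j^2+O(\rho_j^4).
\]
Now $\sum_j\rho_j^2=\E[Z_*\sum_j\rho_j\zeta_j]\le(\|\Sigma\|_{\rm op}\sum_j\rho_j^2)^{1/2}$. For $H<1/2$ this shows that $\sum_j\rho_j^2\le C$, so $b_m=O(1/m)$. For $H>1/2$,
\[
 \rho_j=Hm^H\int_{(j-1)/m}^{j/m}\big(t^{2H-1}+(1-t)^{2H-1}\big)\dd t .
\]
Hence $\max_j\rho_j\to0$ and $m^{-1}\sum_j\rho_j^2\sim2H^2\beta_Hm^{2H-2}$. Since $pH=1$, \eqref{eq:bias} gives the claim. For $H=1/2$ we have $f=(\sum_j\zeta_j)^2/\sum_j\zeta_j^2$, and the cross terms have mean zero by symmetry.

\smallskip\noindent\emph{Proof of (2).} Norros and Saksman \cite[Theorem~4]{NS} proved that the largest correlation between linear combinations of increments of $B$ in $[0,1]$ and in $[k,k+1]$ is $O(k^{2H-2})$. Each $Y_I$ in \eqref{eq:decomp} is an even function of the fine increments in $I$, and has mean $b_m$. By Lemma~\ref{lem:self} and \eqref{eq:A4}, $\|Y_I\|_2^2\le C\chi_m$. So \eqref{eq:gebelein} and self-similarity give
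\begin{equation}\label{eq:Y}
 \Var\Big(\frac1n\sum_IY_I\Big)\le\frac{C\chi_m}n\sum_{k<n}(1+k)^{4H-4}\le C\chi_mu_n^{-2}.
\end{equation}
By \eqref{eq:decomp} and \eqref{eq:BM}, it follows that $u_n(w-1)\Rightarrow\xi_H+b$. Hence $u_n\log w\Rightarrow\xi_H+b$.

It remains to pass from $w$ to $\hH$. Fix $\eta>0$. All moments of $f_I$ and $Z_J$ are bounded, so $\max_If_I$ and $\max_J|Z_J|^p$ are $O_\Prob(N^\eta)$. By the second assertion of Lemma~\ref{lem:self}, $n^{-1}\sum_IA_I^{-1}=O_\Prob(1)$. Thus
\[
 \Xi=O_\Prob(mN^\eta),\qquad
 \frac1m\le\Gamma\le\frac{\max_J|Z_J|^p}m\cdot\frac1n\sum_IA_I^{-1}=O_\Prob(N^\eta/m).
\]
Since $\eta$ is arbitrary and $\log N=O(\log m)$, we get $\log(1/\Gamma)=(1+o_\Prob(1))\log m$ and $\log\Xi\le(1+o_\Prob(1))\log m$. By \eqref{eq:upper}, $\hH\to H$ in probability. Theorem~\ref{thm:main}(1) now yields
\[
 \hH-H=(1+o_\Prob(1))\,H\,\frac{\log w}{\log m},
\]
which proves (2).

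\smallskip\noindent\emph{Proof of (3).} For $n=m$, part (1) gives $b=0$ if $H\le3/4$ and $b=-\beta_H$ if $H>3/4$. The three limits follow from (2) and $\log m=\frac12\log N$. Next, \eqref{eq:decomp}, \eqref{eq:Y} and the variance bound preceding \eqref{eq:A3} give $\|w-1\|_2\le C/u_n$. So $\sum_K(u_n|w-1|/K)^2$ has finite mean, and $\log w=o(K/u_n)$ almost surely. By \eqref{eq:Gamma} with $\gamma=2^{-K}$ and the Borel--Cantelli lemma, $\log(1/\Gamma)\ge cK$ for large $K$ almost surely. Conclude with \eqref{eq:upper}.
\end{proof}

\begin{remark}
For $L=2K$ the exact exponent of $N$ is $\min(1/4,1-H)$. It exceeds the exponent $\kappa/2$ of \cite{CD26} for every $H\ne1/2$. For $H=1/2$ we have $\sigma_H^2=2$, and the asymptotic standard deviations at $L=12,14,16$ are $0.0213$, $0.0129$ and $0.0080$. The values simulated in \cite{CD26} are $0.0210$, $0.0129$ and $0.0079$. The negative bias observed there for $H=0.75$ and $H=0.9$ has the sign given by part (1).
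\end{remark}

\section{Discussion}\label{sec:disc}
The error of the normalized variation estimator is governed by the value of the statistic at the target exponent and by the concentration of the increments within blocks. Neither quantity changes when the increments of each block are multiplied by a separate nonzero constant. This is why the estimator tolerates singular clocks.

Some restriction on the path is unavoidable. Example~\ref{ex:noroot} shows that concentrated increments can destroy the root. A variation index that changes with time is a second obstacle. Suppose that $[0,T]$ splits at a grid point into two intervals with indices $p_1<p_2$, and that \eqref{eq:separation} holds on each. Since $W$ is additive over the two intervals, $\hp_K\to p_1$, whereas the index of the whole path is $p_2$. The estimator then measures the smoother piece.

Our converse in Theorem~\ref{thm:main}(3) assumes polynomial decay of $\Gamma$, and Theorem~\ref{thm:clock} assumes that the clock is independent of the driving process. Clocks that depend on $B$, limit laws under a singular clock, and observation through a noisy proxy are not treated here.

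\end{document}
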